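\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{{\rm ind}}
\newcommand{\val}{{\rm val}}

\title{Existence and Stability of KKT Points for Constrained Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stability theory of Dai and Zhang for constrained minimax problems starts from a Karush-Kuhn-Tucker (KKT) point satisfying second-order conditions at both levels. We determine how much of this hypothesis can always be met. Firstly, we prove that the KKT system is solvable whenever the feasible sets are nonempty, their graph is compact and the Mangasarian-Fromovitz constraint qualification holds at both levels. The constraints may be coupled, and no convexity or further topological assumption is made. Secondly, if the inner feasible mapping has a continuous selection, then some KKT point satisfies a two-sided second-order condition on the inertia of the KKT matrix. This point can be chosen so that its objective value depends nonexpansively on the objective function. Finally, we prove that on convex feasible sets with independent active gradients this is the strongest closed second-order condition that can always be satisfied, and we derive Morse relations that count the KKT points.

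\vskip 6pt \noindent \textbf{Key words}: constrained minimax optimization, coupled constraints, existence of KKT points, second-order condition, inertia, stability, Morse relations.
\vskip 6pt \noindent \textbf{AMS subject classification}: 90C30, 90C31, 90C47, 58E05
\end{abstract}

\section{Introduction}

Consider the constrained minimax problem
\begin{equation}\label{P}
\min_{x\in\Phi}\max_{y\in Y(x)}f(x,y),
\end{equation}
whose outer and inner feasible sets are
$$
\Phi=\{x\in\R^n:H(x)=0,\ G(x)\le0\},\qquad Y(x)=\{y\in\R^m:h(x,y)=0,\ g(x,y)\le0\}.
$$
Here $n,m\ge1$, the mappings $H,G,h,g$ have $n_1,n_2,m_1,m_2\ge0$ components, and all data are of class ${\cal C}^2$. Write $z=(x,y)$, $w=(u,v,\mu,\lambda)$ and
$$
L(z,w)=f(z)+u^TH(x)+v^TG(x)+\mu^Th(z)-\lambda^Tg(z).
$$
The KKT system of Problem (\ref{P}), due to Dai and Zhang \cite{DZ20}, is
\begin{equation}\label{KKT}
\nabla_zL(z,w)=0,\quad H(x)=0,\quad h(z)=0,\quad 0\le v\perp G(x)\le0,\quad 0\le\lambda\perp g(z)\le0.
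\end{equation}
We call a solution $(z,w)$ a KKT pair and $z$ a KKT point. Our basic hypothesis concerns the constraints alone.

\begin{definition}\label{regular}
The constraints of Problem (\ref{P}) are called regular if
\begin{itemize}
\item[{\rm (a)}] $\Phi\ne\emptyset$, $Y(x)\ne\emptyset$ for $x\in\Phi$, and $\Omega=\{(x,y):x\in\Phi,\ y\in Y(x)\}$ is compact;
\item[{\rm (b)}] for each $(x,y)\in\Omega$, the Mangasarian-Fromovitz constraint qualification (MFCQ) holds for $\Phi$ at $x$ and for $Y(x)$ at $y$.
\end{itemize}
\end{definition}

Local minimax points were introduced by Jin {\sl et al.} \cite{JNJ} and carried over to Problem (\ref{P}) in \cite{DZ20}. In \cite{DZ23}, Dai and Zhang proved that a KKT point is stable under their Jacobian uniqueness condition, and that it is strongly regular under the weaker {\sc Property A}. Both hypotheses require Jacobian uniqueness for the inner problem, and they asked whether this can be relaxed. Optimality conditions under weaker assumptions are given in \cite{GYZ,JC,MY}. The inertia of the KKT matrix is used to recognize local minimax points in \cite{CYH}, and is related to Morse indices for quadratic problems in \cite{CSZ}.

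These results describe a solution that is assumed to exist. In nonlinear programming such an assumption is harmless, since a global minimizer satisfies the necessary conditions. In minimax optimization, a global minimax point need not be a KKT point and there may be no local minimax point \cite{JNJ}. The choice of a local solution concept is therefore still debated \cite{ZPY}. Fixed point theory gives KKT points on compact convex sets \cite{JC}, and it extends to nonconvex sets of nonzero Euler characteristic \cite{BK}. For general games some such restriction is needed: two players on circles with losses $\cos(x-y)$ and $\sin(x-y)$ have no common stationary point. This leaves two questions. Is (\ref{KKT}) solvable for all regular constraints? Which second-order conditions can always be satisfied?

We answer the first question affirmatively (Theorem \ref{T1}). For the second, we split the Jacobian uniqueness condition into a condition on the inertia of the whole KKT matrix and a condition on the inner Hessian. A closed form of the former can always be satisfied, and in a stable way, if $Y$ has a continuous selection (Theorem \ref{T2}). This covers all uncoupled constraints, all convex-valued $Y$ and all contractible $\Phi$. On convex sets nothing stronger can be guaranteed (Theorems \ref{T3} and \ref{T4}).

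The proofs use several classical ideas. Multipliers and bounds on the inertia are obtained by penalization, as in McShane \cite{McS} and Arutyunov \cite{Ar}. The penalty function is studied by Wa\.zewski's exit time argument \cite{Wa} and the Conley index \cite{CZ}. Without constraints, critical points of prescribed Morse index were found by Lazer and Solimini \cite{LS} and Viterbo \cite{V88}, and the stable choice of a critical value comes from \cite{V92}. Morse relations for minimization are developed in \cite{JJT}, and a general sheaf-theoretic form is in \cite{KS}. To our knowledge, the solvability of (\ref{KKT}) for nonconvex coupled constraints and the sharpness theorems are new.

Section 2 introduces the second-order condition. Section 3 proves the existence of KKT points. Section 4 establishes the second-order condition together with its stability. Section 5 contains the sharpness theorems and the Morse relations, and Section 6 lists some open questions.

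{\bf Notation}. For a symmetric matrix or quadratic form $S$, $\nu_-(S)$ and $\nu_+(S)$ are the numbers of negative and positive eigenvalues. Both are lower semicontinuous in $S$. The restriction of $S$ to a subspace $T$ is $S|_T$. We write ${\cal J}$ for a Jacobian, $a^+$ for the componentwise positive part and $a\circ b$ for the componentwise product. ``LICQ at $z$'' means that the linear independence constraint qualification holds for $\Phi$ at $x$ and for $Y(x)$ at $y$. Alexander-Spanier (\v Cech) cohomology with coefficients in $\mathbb Z_2$ is denoted by $\check H^*$.

\section{A Two-sided Second-order Condition}

For a KKT pair $(z,w)$, put $Q=\nabla^2_{zz}L(z,w)$ and
$$
\beta=\{i:G_i(x)=0\},\quad \beta_+=\{i:v_i>0\},\quad \alpha=\{j:g_j(z)=0\},\quad \alpha_+=\{j:\lambda_j>0\}.
$$
For $I\subset\beta$ and $J\subset\alpha$, let $A_{I,J}$ be the Jacobian of $(H,G_I,h,g_J)$ with respect to $z$, and define
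$$
T_{I,J}=\ker A_{I,J},\qquad K_{I,J}=\begin{bmatrix}Q&A_{I,J}^T\\ A_{I,J}&0\end{bmatrix}.
$$

\begin{definition}
A KKT point $z$ is called balanced if it has a multiplier $w$ for which
\begin{align}
\nu_-(K_{\beta,\alpha_+})&\le m+n_1+|\beta|,\tag{B1}\\
\nu_+(K_{\beta_+,\alpha})&\le n+m_1+|\alpha|.\tag{B2}
\end{align}
\end{definition}

Recall that $\nu_\pm(K_{I,J})=\nu_\pm(Q|_{T_{I,J}})+{\rm rank}\,A_{I,J}$ (see \cite{CC}). Under LICQ the matrix $A_{I,J}$ has full row rank, so (B1) and (B2) become
\begin{equation}\label{red}
\nu_-(Q|_{T_{\beta,\alpha_+}})\le m-m_1-|\alpha_+|,\qquad \nu_+(Q|_{T_{\beta_+,\alpha}})\le n-n_1-|\beta_+|.
\end{equation}
Thus the number of directions of negative curvature is at most the number of degrees of freedom of the maximizing player. The same holds for positive curvature and the minimizing player. If one player is absent, (\ref{red}) is the usual second-order necessary condition on the tangent space of the active constraints.

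\begin{definition}
A KKT point $z$ is called nondegenerate if LICQ holds at $z$, $\beta_+=\beta$, $\alpha_+=\alpha$, and $Q$ is nonsingular on $T=T_{\beta,\alpha}$. Its index is
$$
\ind(z)=\nu_-(Q|_T)-(m-m_1-|\alpha|)=\nu_-(K_{\beta,\alpha})-(m+n_1+|\beta|).
$$
\end{definition}

At a nondegenerate point, (B1) means $\ind(z)\le0$ and (B2) means $\ind(z)\ge0$. Hence such a point is balanced exactly when its index is zero.

For comparison with \cite{DZ23}, let $T^0=\{(d_x,d_y)\in T:d_x=0\}$, which has dimension $m-m_1-|\alpha|$. Besides LICQ and strict complementarity, the Jacobian uniqueness condition requires that $Q$ be negative definite on $T^0$ and that the Schur complement of $Q|_{T^0}$ in $Q|_T$ be positive definite. It is therefore equivalent to
\begin{equation}\label{JU}
z\ \mbox{is nondegenerate},\qquad \ind(z)=0,\qquad Q|_{T^0}\prec0.
\end{equation}

We shall use a standard consequence of MFCQ and compactness. For regular constraints, the equation $\nabla_yL=0$, with the sign and complementarity conditions, bounds $(\mu,\lambda)$ by a constant times $\|\nabla_yf(z)\|$, uniformly on $\Omega$. The equation $\nabla_xL=0$ then bounds $(u,v)$. In particular, the set of KKT points is compact. Moreover, if $\nabla f_k\to\nabla f$ uniformly on $\Omega$, then cluster points of KKT points for $f_k$ are KKT points for $f$.

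\section{Existence without Convexity}

From now on the constraints are regular, except in Example \ref{E1}. Introduce the ${\cal C}^2$ penalties
$$
P(x)=\frac12\|H(x)\|^2+\frac13\sum_iG_i^+(x)^3,\qquad R(z)=\frac12\|h(z)\|^2+\frac13\sum_jg_j^+(z)^3 .
$$
With $p=(H,G^+\circ G^+)$ and $q=(h,g^+\circ g^+)$, we have $\nabla P={\cal J}(H,G)^Tp$ and $\nabla R={\cal J}(h,g)^Tq$.

There are a compact neighborhood $U$ of $\Omega$ and $\kappa>0$ such that
\begin{equation}\label{grad}
\|\nabla P\|\ge\kappa\max\{\|p\|,P^{2/3}\},\qquad \|\nabla_yR\|\ge\kappa\max\{\|q\|,R^{2/3}\}\qquad\mbox{on }U.
\end{equation}
Indeed, suppose that $z_k\to z\in\Omega$ and $\|\nabla_yR(z_k)\|<\|q(z_k)\|/k$. A cluster point of $q(z_k)/\|q(z_k)\|$ is a nonzero vector in the kernel of ${\cal J}_y(h,g)(z)^T$. Its inequality components are nonnegative and vanish on inactive constraints, contrary to MFCQ. This gives the bound by $\|q\|$. The bound by $R^{2/3}$ follows because $R\le{\rm const}\,\|q\|^{3/2}$ on compact sets. The argument for $P$ is the same.

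Since $P+R>0$ on the boundary of $U$, we can fix $a>0$ so small that
$$
N=\{z\in U:P(x)\le a,\ R(z)\le a\}\subset{\rm int}\,U.
$$
Define
$$
N^-=\{z\in N:R(z)=a\},\qquad Z=\{z\in N:R(z)=0\},
$$
$$
N_x=\{y:(x,y)\in N\},\qquad X=\{x:N_x\neq\emptyset\}.
$$
By (\ref{grad}), for $x\in X$ the set $N_x$ is a compact $m$-dimensional manifold whose boundary is given by $R(x,\cdot)=a$.

\begin{lemma}\label{L1}
\begin{itemize}
\item[{\rm (a)}] $\Phi$ is a strong deformation retract of $X$, and $Y(x)$ is a strong deformation retract of $N_x$ for $x\in\Phi$. The mapping $Y$ is continuous on $\Phi$.
\item[{\rm (b)}] Let $D$ be a compact metric space, and let $\xi:D\times[0,1]\to X$ and $s_0:D\to\R^m$ be continuous with $(\xi(\cdot,0),s_0)\in Z$. Then there is a continuous $s:D\times[0,1]\to\R^m$ with $s(\cdot,0)=s_0$ and $(\xi,s)\in Z$, such that $s(e,\cdot)$ is constant whenever $\xi(e,\cdot)$ is.
\end{itemize}
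\end{lemma}
{\bf Proof}. The flow of $\dot x=0$, $\dot y=-\nabla_yR$ preserves $N$ and fixes $Z$. Outside $Z$, (\ref{grad}) gives
$$
\frac{d}{dt}R\le-\kappa^2R^{4/3},\qquad \frac{d}{dt}R^{1/3}\le-\frac\kappa3\|\dot y\|.
$$
So $R\to0$ uniformly, and the length of a trajectory after time $t$ is at most $3R(z(t))^{1/3}/\kappa$. The flow therefore converges uniformly to a continuous map $(x,y)\mapsto(x,r(x,y))$ from $N$ to $Z$, with $r(x,y)=y$ on $Z$. For $x\in\Phi$ it deforms $N_x$ onto $Y(x)$.

As $Z$ is a compact subset of ${\rm int}\,U$, there is $\delta>0$ such that
\begin{equation}\label{delta}
(x,y)\in Z,\quad P(x')\le a,\quad \|x'-x\|\le\delta\qquad\Longrightarrow\qquad(x',y)\in N.
\end{equation}
Since $Z$ projects onto $X$, the set $X$ is open and closed in $\{P\le a\}$. Thus the flow of $-\nabla P$ preserves $X$, and by the same estimates it deforms $X$ onto $\Phi$. If $(x,y)\in\Omega$ and $x'\to x$ in $\Phi$, then $Y(x')\ni r(x',y)\to y$. Together with the compactness of $\Omega$, this shows that $Y$ is continuous.

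For (b), choose $0=t_0<\dots<t_l=1$ such that $\|\xi(e,t)-\xi(e,t_i)\|\le\delta$ for all $e\in D$ and $t\in[t_i,t_{i+1}]$. On this interval set $s(e,t)=r(\xi(e,t),s(e,t_i))$. By (\ref{delta}) and induction on $i$, this is well defined and has the required properties. \hfill$\Box$

\medskip
For constants $C_1,C_2>0$ and a ${\cal C}^2$ function $F$ on $\R^{n+m}$, put
$$
W=C_1P-R,\qquad V_F=-(\nabla_xF,\ C_2\nabla_yF).
$$
The field $V_F$ is the negative gradient of $F$ in a rescaled Euclidean metric. Let ${\cal F}$ be the set of all $F$ such that
\begin{equation}\label{block}
\langle\nabla_zP,V_F\rangle<0\ \mbox{ on }N\cap\{P=a\},\qquad \langle\nabla_zR,V_F\rangle>0\ \mbox{ on }N^-.
\end{equation}
For $F=W$ these two products are
$$
-C_1\|\nabla P\|^2+\langle\nabla P,\nabla_xR\rangle\qquad\mbox{and}\qquad\langle\nabla_xR,\nabla_xR-C_1\nabla P\rangle+C_2\|\nabla_yR\|^2.
$$
By (\ref{grad}), we can fix first $C_1$ and then $C_2$ so large that $W\in{\cal F}$. The set ${\cal F}$ is a cone and is open in the ${\cal C}^1(N)$ norm. Hence
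$$
F_\rho=f+\rho W
$$
belongs to ${\cal F}$ once $\rho$ exceeds a bound depending only on $\max_N\|\nabla f\|$.

\begin{lemma}\label{L2}
Let $\rho_k\to\infty$ and let $z_k\in N$ be a critical point of $F_{\rho_k}$. Define $w_k$ by
\begin{equation}\label{mult}
(u_k,v_k)=\rho_kC_1\,p(x_k),\qquad(-\mu_k,\lambda_k)=\rho_k\,q(z_k).
\end{equation}
Along a subsequence, $(z_k,w_k)$ converges to a KKT pair $(z,w)$ and $F_{\rho_k}(z_k)\to f(z)$. If $\nu_-(\nabla^2F_{\rho_k}(z_k))\le m$ for all $k$, then $(z,w)$ satisfies {\rm (B1)}. If $\nu_+(\nabla^2F_{\rho_k}(z_k))\le n$ for all $k$, then it satisfies {\rm (B2)}.
\end{lemma}
{\bf Proof}. At a critical point of $F_\rho$ we have $\rho\nabla_yR=\nabla_yf$ and $\rho C_1\nabla P=\rho\nabla_xR-\nabla_xf$. Applying (\ref{grad}) to the first equation and then to the second gives
\begin{equation}\label{bound}
\rho\,(\|p\|+\|q\|)\le{\rm const}\cdot\max_N\|\nabla f\|,
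\end{equation}
with a constant independent of $f$ and $\rho$. Hence $w_k$ is bounded and $P(x_k),R(z_k)=O(\rho_k^{-3/2})$. Pass to a convergent subsequence. Then $z\in\Omega$ and $F_{\rho_k}(z_k)\to f(z)$. We have $\nabla_zL(z_k,w_k)=\nabla F_{\rho_k}(z_k)=0$ and $v_k,\lambda_k\ge0$. The multipliers of constraints inactive at $z$ vanish for large $k$. So $(z,w)$ is a KKT pair.

Let $Q_k=\nabla^2_{zz}L(z_k,w_k)$. For large $k$, with derivatives taken with respect to $z$ at $z_k$,
\begin{equation}\label{hess}
\begin{aligned}
\nabla^2F_{\rho_k}=Q_k&+\rho_kC_1\Big({\cal J}H^T{\cal J}H+2\sum_{i\in\beta}G_i^+\nabla G_i\nabla G_i^T\Big)\\
&-\rho_k\Big({\cal J}h^T{\cal J}h+2\sum_{j\in\alpha}g_j^+\nabla g_j\nabla g_j^T\Big).
\end{aligned}
\end{equation}
For $j\in\alpha_+$ we have $\rho_kg_j^+(z_k)=(\rho_k\lambda_{k,j})^{1/2}\to\infty$. Let $A_k$ and $B_k$ be the Jacobians of $(H,G_\beta)$ and $(h,g_{\alpha_+})$ at $z_k$. There are then numbers $\tau_k,\tau_k'\to\infty$ such that
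$$
\nabla^2F_{\rho_k}(z_k)\preceq M_k:=Q_k+\tau_kA_k^TA_k-\tau_k'B_k^TB_k.
$$
Under the first hypothesis, $\nu_-(M_k)\le m$. Now $M_k$ is the Schur complement of the lower right diagonal part of
\begin{equation}\label{border}
\begin{bmatrix}Q_k&A_k^T&B_k^T\\ A_k&-I/\tau_k&0\\ B_k&0&I/\tau_k'\end{bmatrix}.
\end{equation}
This matrix thus has at most $m+n_1+|\beta|$ negative eigenvalues. It converges to $K_{\beta,\alpha_+}$, which proves (B1).

For (B2), let $A_k$ and $B_k$ be the Jacobians of $(H,G_{\beta_+})$ and $(h,g_\alpha)$ instead. Since $\rho_kG_i^+(x_k)\to\infty$ for $i\in\beta_+$, we can choose $\tau_k,\tau'_k\to\infty$ with $\nabla^2F_{\rho_k}(z_k)\succeq M_k$. Then (\ref{border}) has at most $n+m_1+|\alpha|$ positive eigenvalues and converges to $K_{\beta_+,\alpha}$. \hfill$\Box$

\medskip
The next lemma is the main step. If the gradient flow expelled a whole fiber $N_x$, then Lemma \ref{L1}(b) would let us carry an interior point of the fiber along with the motion, and the Brouwer degree rules this out.

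\begin{lemma}\label{L3}
Let $F\in{\cal F}$ and $x_0\in\Phi$. Then $F$ has a critical point $z\in N$ with
$$
F(z)\le\max_{y\in N_{x_0}}F(x_0,y),\qquad\nu_-(\nabla^2F(z))\le m.
$$
\end{lemma}
{\bf Proof}. The conclusion passes to limits in ${\cal C}^2(N)$. By smoothing and Sard's theorem, we may assume that $F$ is of class ${\cal C}^\infty$, has compact support, and has only nondegenerate critical points in $N$. These are finitely many.

Let $\psi^t$ be the flow of $V_F$. For $z\in N$, let $\tau(z)\in[0,\infty]$ be the first time at which $R(\psi^tz)=a$. By the first inequality in (\ref{block}), the trajectory stays in $N$ up to that time. By the second, it crosses the level $R=a$ transversally, so $\tau$ is continuous wherever it is finite. If $\tau(z)=\infty$, the trajectory converges to a critical point in $N$ of value at most $F(z)$.

Suppose that the lemma fails. Then there is $c>\max_{N_{x_0}}F(x_0,\cdot)$ such that every critical point in $N\cap\{F\le c\}$ has $\nu_->m$. The stable manifolds of these points are immersed manifolds of dimension less than $n$, so their projections to $\R^n$ have measure zero. Since $\Omega\subset{\rm int}\,N$ and $N$ is compact, we can choose $x_1\in X$ near $x_0$ and outside these projections, with $F(x_1,\cdot)\le c$ on $D:=N_{x_1}$. Then $\tau$ is finite on $\{x_1\}\times D$, and
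$$
(\xi(y,t),\zeta(y,t))=\psi^{\,t\tau(x_1,y)}(x_1,y)
$$
defines a continuous map from $D\times[0,1]$ to $N$. It takes values in $N^-$ when $t=1$ or $y\in\partial D$.

Choose $y_1$ with $(x_1,y_1)\in Z$, so that $y_1\in{\rm int}\,D$. Lemma \ref{L1}(b) gives a continuous $s$ with $s(\cdot,0)=y_1$ and $R(\xi,s)=0$. Since $R=a$ on $N^-$,
$$
\zeta(y,t)-s(y,t)\ne0\qquad\mbox{if }t=1\mbox{ or }y\in\partial D.
$$
The Brouwer degree of $\zeta(\cdot,t)-s(\cdot,t)$ on ${\rm int}\,D$ at $0$ is therefore independent of $t$, and it vanishes for $t=1$. For $t=0$ the map is $y\mapsto y-y_1$, which has degree one. This is a contradiction. \hfill$\Box$

\begin{theorem}\label{T1}
Let the constraints of Problem (\ref{P}) be regular. Then for every objective $f$ there is a KKT pair $(z,w)$ that satisfies {\rm (B1)} and
$$
f(z)\le\min_{x\in\Phi}\max_{y\in Y(x)}f(x,y).
$$
\end{theorem}
{\bf Proof}. By Lemma \ref{L1}(a), $\varphi(x)=\max_{y\in Y(x)}f(x,y)$ is continuous on $\Phi$. Let $x_0$ minimize it. Any maximizer $y_\rho$ of $F_\rho(x_0,\cdot)$ on $N_{x_0}$ satisfies
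$$
\varphi(x_0)\le f(x_0,y_\rho)-\rho R(x_0,y_\rho)\le f(x_0,y_\rho).
$$
So the cluster points of $y_\rho$ as $\rho\to\infty$ lie in $Y(x_0)$, and
\begin{equation}\label{upper}
\lim_{\rho\to\infty}\max_{y\in N_{x_0}}F_\rho(x_0,y)=\varphi(x_0).
\end{equation}
Apply Lemma \ref{L3} to $F_\rho$ and pass to the limit by Lemma \ref{L2}. \hfill$\Box$

\medskip
The inner constraint qualification cannot be omitted.

\begin{example}\label{E1}\rm
Let $n=m=1$, $f=-xy$, $G=(x-1,-x-1)$ and
$$
g=\big[(x+2)^2+(y-3)^2-5\big]\big[(x-2)^2+(y+3)^2-5\big].
$$
The set $\{g\le0\}$ is a union of two disjoint disks. Definition \ref{regular} holds except that the inner MFCQ fails at the two points $\pm(\sqrt5-2,3)$. At a KKT point in the first disk we would have $y>0$, $v_1=0$ and $\lambda\,\partial_xg\ge0$. This gives $\partial_xL=-y-\lambda\,\partial_xg-v_2<0$, which is impossible. By the symmetry $z\mapsto-z$, there is no KKT point at all.
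\end{example}

\section{Stability without Jacobian Uniqueness Condition}

To obtain (B2) as well, we use a continuous selection of $Y$, that is, a continuous map $\sigma:\Phi\to\R^m$ with $\sigma(x)\in Y(x)$.

\begin{lemma}\label{L4}
A continuous selection exists if $Y$ is constant, if $Y(x)$ is convex for all $x\in\Phi$, or if $\Phi$ is contractible. Every continuous selection extends to a continuous map on $X$ whose graph lies in $Z$.
\end{lemma}
{\bf Proof}. The first case is trivial. In the second, the element of least norm in $Y(x)$ is continuous in $x$ because $Y$ is continuous. In the third, apply Lemma \ref{L1}(b) to a homotopy from a constant map to the identity of $\Phi$. For the extension, apply Lemma \ref{L1}(b) to the deformation of $X$ onto $\Phi$ run backwards, with $s_0=\sigma(\xi(\cdot,0))$. \hfill$\Box$

\medskip
We need the following case of the Morse equation of Conley and Zehnder \cite[Section 3]{CZ}. Consider the negative gradient flow of a smooth function $F$, and compact sets $N_0\subset N_1$ that form an index pair. This means that
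\begin{itemize}
\item[(i)] every full trajectory in the closure of $N_1\setminus N_0$ lies in the interior of $N_1\setminus N_0$;
\item[(ii)] a trajectory starting in $N_0$ stays in $N_0$ as long as it stays in $N_1$;
\item[(iii)] a trajectory starting in $N_1$ can leave $N_1$ only after meeting $N_0$.
\end{itemize}
If the critical points in $N_1\setminus N_0$ are nondegenerate, then summing over them gives
\begin{equation}\label{CZ}
\sum_z t^{\nu_-(\nabla^2F(z))}=\sum_k\dim\check H^k(N_1,N_0)\,t^k+(1+t)\Theta(t),
\end{equation}
where the polynomial $\Theta$ has nonnegative integer coefficients.

For $F\in{\cal F}$, put $N^c=N^-\cup\{z\in N:F(z)\le c\}$. Suppose that $F$ is smooth and that $c_1<c_2$ are not values of critical points in $N$. Then $(N^{c_2},N^{c_1})$ is an index pair for the flow of $V_F$. Indeed, (ii) and (iii) hold because $F$ decreases along trajectories, which leave $N$ exactly when they meet $N^-$. A full trajectory in $N\cap\{c_1\le F\le c_2\}$ avoids $\partial N$ by (\ref{block}). Its limit points are critical, so $c_1<F<c_2$ along it. This gives (i).

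Fix a selection $\sigma$, extended to $X$ as in Lemma \ref{L4}. The map $\pi(x,y)=y-\sigma(x)$ sends $(N,N^-)$ to $(\R^m,\R^m\setminus\{0\})$. Let $\omega\in\check H^m(N,N^-)$ be the pullback of the generator, and define
$$
\gamma(F)=\inf\{c:\ \omega\mbox{ has nonzero restriction to }(N^c,N^-)\}.
$$

\begin{lemma}\label{L5}
For $F,F'\in{\cal F}$ and $x_0\in\Phi$,
\begin{equation}\label{gam}
\min_{x\in X}F(x,\sigma(x))\le\gamma(F)\le\max_{y\in N_{x_0}}F(x_0,y),\qquad|\gamma(F)-\gamma(F')|\le\max_N|F-F'|.
\end{equation}
Moreover, $F$ has a critical point $z\in N$ with $F(z)=\gamma(F)$, $\nu_-(\nabla^2F(z))\le m$ and $\nu_+(\nabla^2F(z))\le n$.
\end{lemma}
{\bf Proof}. If $c<\min_XF(x,\sigma(x))$, then $\pi$ has no zero on $N^c$ and the restriction of $\omega$ vanishes. If $c\ge\max_{N_{x_0}}F(x_0,\cdot)$, then $(N^c,N^-)$ contains $\{x_0\}\times(N_{x_0},\partial N_{x_0})$. Since $\sigma(x_0)$ is an interior point of $N_{x_0}$, the class $\omega$ takes the value $1$ on the fundamental class of this pair. This proves the two bounds. The Lipschitz estimate follows by comparing the sublevel sets of $F$ and $F'$.

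The last assertion now passes to limits in ${\cal C}^2(N)$, so we may take $F$ as in the proof of Lemma \ref{L3}. Choose $c_1<\gamma(F)<c_2$ so that $[c_1,c_2]$ contains no critical value of $F$ on $N$, except possibly $\gamma(F)$. In the exact sequence
$$
\check H^m(N^{c_2},N^{c_1})\longrightarrow\check H^m(N^{c_2},N^-)\longrightarrow\check H^m(N^{c_1},N^-),
$$
the restriction of $\omega$ is a nonzero element of the middle group with zero image. Hence the first group is nonzero. By (\ref{CZ}), there is a critical point of value $\gamma(F)$ with $\nu_-=m$ and $\nu_+=n$. \hfill$\Box$

\begin{theorem}\label{T2}
Let the constraints of Problem (\ref{P}) be regular and let $\sigma$ be a continuous selection of $Y$. Then every objective has a balanced KKT point. More precisely, there is a functional $\val:{\cal C}^2(\R^{n+m})\to\R$ such that the following hold for every $f$.
\begin{itemize}
\item[{\rm (1)}] $\val(f)=f(z)$ for some balanced KKT point $z$.
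\item[{\rm (2)}] $\displaystyle\min_{x\in\Phi}f(x,\sigma(x))\le\val(f)\le\min_{x\in\Phi}\max_{y\in Y(x)}f(x,y)$.
\item[{\rm (3)}] $|\val(f)-\val(f')|\le\max_\Omega|f-f'|$ for every objective $f'$.
\item[{\rm (4)}] The set of KKT points of $f$ has a connected component $\Gamma$ with the following property. For each neighborhood ${\cal O}$ of $\Gamma$, every objective $f'$ with $\max_\Omega(|f'-f|+\|\nabla f'-\nabla f\|)$ small enough has a balanced KKT point in ${\cal O}$.
\end{itemize}
\end{theorem}
{\bf Proof}. Define $\val(f)=\limsup_{\rho\to\infty}\gamma(f+\rho W)$. The upper bound in (2) follows from (\ref{gam}) and (\ref{upper}). For the lower bound, note that $F_\rho(x,\sigma(x))=f(x,\sigma(x))+\rho C_1P(x)$. The minimum of this function over $X$ tends to $\min_\Phi f(x,\sigma(x))$. Assertion (1) follows from Lemmas \ref{L5} and \ref{L2}.

We turn to (3). Take $d>\max_\Omega|f-f'|$. Choose a smooth $\chi$ with values in $[0,1]$ that equals $1$ on an open set ${\cal U}\supset\Omega$ and vanishes where $|f-f'|\ge d$. Put $f''=f+\chi(f'-f)$. Then $|f''-f|\le d$ everywhere, so $|\val(f'')-\val(f)|\le d$ by (\ref{gam}). It remains to show that $\val(f'')=\val(f')$. For $s\in[0,1]$ and a linear function $\ell$ of norm at most one, consider
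$$
F^s=f'+s(f''-f')+\ell+\rho W.
$$
If $\rho$ is large, then all these functions belong to ${\cal F}$, and by (\ref{bound}) their critical points in $N$ lie in ${\cal U}$. Since $f''=f'$ on ${\cal U}$, the set of their critical values does not depend on $s$. For almost every $\ell$ this set is finite, by Sard's theorem applied to $\nabla(f'+\rho W)$. By Lemma \ref{L5}, the continuous function $s\mapsto\gamma(F^s)$ takes its values in this set, so it is constant. Letting $\ell\to0$ gives $\gamma(f'+\rho W)=\gamma(f''+\rho W)$, which proves (3).

For (4) we use the gluing argument of Kinoshita \cite{Ki}. Suppose that no component has the stated property. Then each component has an open neighborhood in which arbitrarily small perturbations of $f$ can leave no balanced KKT point. In a compact metric space, every neighborhood of a component contains an open and closed set containing that component. So the set of KKT points splits into finitely many disjoint compact sets $\Gamma_i$, each contained in one such neighborhood ${\cal O}_i$.

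Choose functions $e_{i,k}$ that tend to zero with their gradients, uniformly on $\Omega$, such that $f+e_{i,k}$ has no balanced KKT point in ${\cal O}_i$. Choose smooth cutoff functions $\chi_i$ with disjoint supports and $\chi_i=1$ near $\Gamma_i$. As $k\to\infty$, the KKT points of $f+\sum_i\chi_ie_{i,k}$ approach $\bigcup_i\Gamma_i$. For large $k$ none of them is balanced, contrary to (1). \hfill$\Box$

\medskip
For uncoupled constraints, a suitable constant selection yields a balanced KKT point whose value lies between $\max_y\min_xf$ and $\min_x\max_yf$. For coupled constraints, the next example shows that (B2) cannot be added to Theorem \ref{T1}.

\begin{example}\label{E2}\rm
Let $n=3$, $m=4$, $H(x)=\|x\|^2-1$ and $h(x,y)=\eta(y)-x$, where
$$
\eta(y)=\big(y_1^2+y_2^2-y_3^2-y_4^2,\ \ 2y_1y_3+2y_2y_4,\ \ 2y_2y_3-2y_1y_4\big)
$$
is the Hopf map. Since $\|\eta(y)\|=\|y\|^2$ and ${\cal J}\eta\,{\cal J}\eta^T=4\|y\|^2I$, the constraints are regular and $\Omega=\{(\eta(y),y):\|y\|=1\}$ is a three-dimensional sphere. The KKT points of $f=y_1$ are its two critical points on this sphere, the minimizer and the maximizer. They are nondegenerate, with indices $-1$ and $2$. Neither is balanced.
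\end{example}

\section{Sharpness and Morse Relations}

We now show that the last requirement in (\ref{JU}), and indeed any further local requirement at nondegenerate points, is incompatible with existence. The first lemma builds a problem with a single KKT point. The second changes the objective near that point without creating others.

\begin{lemma}\label{L6}
Let $\Phi$ and all $Y(x)$, $x\in\Phi$, be convex. Let $z^*$ be a KKT point of $f$ at which LICQ and strict complementarity hold. For large $M$, the point $z^*$ is the only KKT point of
$$
f_0(z)=f(z^*)+\nabla f(z^*)^T(z-z^*)+M\|x-x^*\|^2-\|y-y^*\|^2,
$$
and it satisfies (\ref{JU}) for $f_0$.
\end{lemma}
{\bf Proof}. Clearly $z^*$ is a KKT point of $f_0$ with the same multiplier $w^*$. By convexity, $y^*$ maximizes the linear function $\nabla_yf(z^*)^Ty$ over $Y(x^*)$. The second-order necessary condition for this problem shows that the Hessian $Q_0$ of the Lagrangian of $f_0$ is negative definite on $T^0$. The $Q_0$-orthogonal complement of $T^0$ in $T$ does not depend on $M$, and its nonzero vectors have $d_x\ne0$. So $Q_0$ is positive definite on it for large $M$, which gives (\ref{JU}).

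Let $(z,w)$ be any KKT pair of $f_0$. By convexity, $y$ is the unique maximizer of $f_0(x,\cdot)$ over $Y(x)$. The inner KKT system does not involve $M$ and satisfies the Jacobian uniqueness conditions at $x^*$. Hence, for $x$ near $x^*$, the triple $(y,\mu,\lambda)$ lies on the ${\cal C}^1$ branch given by the implicit function theorem. For the other $x\in\Phi$ it is bounded independently of $M$. Put $b={\cal J}_xh(z)^T\mu-{\cal J}_xg(z)^T\lambda$, and let $b^*$ be its value at $(z^*,w^*)$. Then $\|b-b^*\|\le M_0\|x-x^*\|$, with $M_0$ independent of $M$ and of the KKT pair.

Since $\Phi$ is convex, the KKT conditions at $z$ and at $z^*$ give
$$
\langle\nabla_xf(z^*)+2M(x-x^*)+b,\ x^*-x\rangle\ge0,\qquad\langle\nabla_xf(z^*)+b^*,\ x-x^*\rangle\ge0.
$$
Adding them yields $(2M-M_0)\|x-x^*\|^2\le0$. For $2M>M_0$ we get $x=x^*$, and then $y=y^*$. \hfill$\Box$

\begin{lemma}\label{L7}
Let $z^*$ be a nondegenerate KKT point of the same index for two objectives $f_0$ and $f_1$, which have the same value and gradient at $z^*$. For every small $\varepsilon>0$ there is an objective $\tilde f$ that equals $f_1$ near $z^*$, equals $f_0$ for $\|z-z^*\|\ge\varepsilon$, and has no KKT point with $0<\|z-z^*\|\le\varepsilon$.
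\end{lemma}
{\bf Proof}. Take $z^*=0$. The two objectives have the same multiplier $w^*$. Let $Q_0$ and $Q_1$ be the Hessians of their Lagrangians. The symmetric matrices whose restriction to $T$ is nonsingular with a given inertia form an open connected set. So $Q_0$ and $Q_1$ are joined in this set by a smooth path $Q_s$, $s\in[0,1]$. The corresponding matrices $K_{\beta,\alpha}$, denoted by $K_s$, have uniformly bounded inverses. Put
$$
f_s(z)=(1-s)f_0(z)+sf_1(z)+\tfrac12z^T\big[Q_s-(1-s)Q_0-sQ_1\big]z.
$$
Each $f_s$ has the KKT pair $(0,w^*)$ with Lagrangian Hessian $Q_s$, and $\partial_sf_s(z)=O(\|z\|^2)$ uniformly in $s$.

Let $\chi:\R\to[0,1]$ be smooth, with $\chi=1$ on $(-\infty,-2]$ and $\chi=0$ on $[-1,\infty)$. For $\theta,\varepsilon\in(0,1]$, define
$$
s(z)=\chi\big(\theta\log(\|z\|/\varepsilon)\big),\qquad s(0)=1,\qquad\tilde f(z)=f_{s(z)}(z).
$$
Then $\tilde f$ agrees with $f_1$ and $f_0$ where required. Since $\|\nabla s(z)\|\le\theta\|\chi'\|_\infty/\|z\|$, for $\|z\|\le\varepsilon$ we have
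\begin{equation}\label{slow}
\big\|\nabla\tilde f(z)-\nabla f_s(z)\big\|\le C\theta\|z\|\qquad\mbox{at }s=s(z),
\end{equation}
with $C$ independent of $\theta$ and $\varepsilon$.

Let $(z,w)$ be a KKT pair of $\tilde f$ with $\|z\|\le\varepsilon$, where $\varepsilon$ is small. Constraints inactive at $0$ are inactive at $z$, and $\nabla\tilde f(z)=\nabla f_0(0)+O(\varepsilon)$. By LICQ, $w=w^*+O(\varepsilon)$. By strict complementarity, the active sets at $z$ are again $\beta$ and $\alpha$. Put $\Delta=(u-u^*,v_\beta-v^*_\beta,\mu-\mu^*,\lambda_\alpha^*-\lambda_\alpha)$. Expand the stationarity equation and the active constraints at $(0,w^*)$, and use (\ref{slow}). This gives
$$
\big\|K_{s(z)}(z,\Delta)\big\|\le\big(C\theta+o(1)\big)\|(z,\Delta)\|,
$$
where $o(1)\to0$ as $\varepsilon\to0$, uniformly in $s$ and $\theta$. If $\theta$ is fixed small enough, this forces $(z,\Delta)=0$ for all small $\varepsilon$. \hfill$\Box$

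\begin{theorem}\label{T3}
Let the constraints be regular, and let $\Phi$ and all $Y(x)$, $x\in\Phi$, be convex. For a nondegenerate KKT point $z^*$ of $f$, the following statements are equivalent.
\begin{itemize}
\item[{\rm (a)}] $z^*$ is balanced.
\item[{\rm (b)}] $z^*$ is the only KKT point of some objective that coincides with $f$ near $z^*$.
\end{itemize}
\end{theorem}
{\bf Proof}. If (a) holds, apply Lemma \ref{L7} with $f_0$ from Lemma \ref{L6} and $f_1=f$. If (b) holds, then $z^*$ is balanced by Lemma \ref{L4} and Theorem \ref{T2}. \hfill$\Box$

\medskip
Consider any solution concept that selects KKT points by looking only at the data near the point. If it yields a solution for every objective on the given convex sets, then by Theorem \ref{T3} it must accept every nondegenerate point of index zero. For $n=m$ and $0\in{\rm int}\,\Omega$, it must even accept the origin for $f=-\|x\|^2+\|y\|^2$. The failure of existence found in \cite{JNJ} therefore cannot be repaired by any such concept that keeps the inner second-order necessary condition.

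For second-order conditions the answer also covers degenerate points. By a closed second-order condition we mean a closed set ${\cal S}$ of triples consisting of a point of $\Omega$, a vector and a symmetric matrix. A point $z$ satisfies ${\cal S}$ for $f$ if $(z,\nabla f(z),\nabla^2f(z))\in{\cal S}$.

\begin{theorem}\label{T4}
Let the constraints be as in Theorem \ref{T3}, and let LICQ hold at every point of $\Omega$. For a closed second-order condition ${\cal S}$, the following statements are equivalent.
\begin{itemize}
\item[{\rm (a)}] Every objective has a KKT point that satisfies ${\cal S}$.
\item[{\rm (b)}] Every balanced KKT point of every objective satisfies ${\cal S}$.
\end{itemize}
\end{theorem}
{\bf Proof}. Theorem \ref{T2} gives (b)$\Longrightarrow$(a). If (a) holds, then by Theorem \ref{T3} all nondegenerate balanced points satisfy ${\cal S}$. It suffices to approximate the triple of an arbitrary balanced point $z$ by triples of such points. For $\beta_+\subset I\subset\beta$ and $\alpha_+\subset J\subset\alpha$, put
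$$
e_-(I,J)=\nu_-(Q|_{T_{I,J}})-(m-m_1-|J|),\qquad e_+(I,J)=\nu_+(Q|_{T_{I,J}})-(n-n_1-|I|).
$$
The two subtracted numbers add up to $\dim T_{I,J}$, so $e_-+e_+\le0$. Pass from $(\beta,\alpha_+)$ to $(\beta_+,\alpha)$ by removing one index from $I$ or adding one index to $J$ at a time. Each step raises $e_-$ by $0$ or $1$. By (\ref{red}), $e_-\le0$ at the start and $e_+\le0$ at the end. Either $e_-\le0$ at the end, or $e_-=0$ at some stage. In both cases we find $(I,J)$ with $e_-\le0$ and $e_+\le0$.

By perturbing zero eigenvalues, we obtain $Q'$ arbitrarily close to $Q$ that is nonsingular on $T_{I,J}$, with exactly $m-m_1-|J|$ negative eigenvalues there. By LICQ, there are points $z'\in\Omega$ arbitrarily close to $z$ whose active sets are exactly $I$ and $J$. Take $w'$ close to $w$, with inequality multipliers positive on $I$ and $J$ and zero elsewhere. Choose a quadratic objective whose Lagrangian has zero gradient and Hessian $Q'$ at $(z',w')$. For $z'$ close enough to $z$, this is a nondegenerate KKT point of index zero, and its triple is close to the given one. \hfill$\Box$

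\medskip
The index also governs the total number of KKT points. For a space $S$, let $b_S(t)=\sum_k\dim\check H^k(S)\,t^k$.

\begin{theorem}\label{T5}
Let the constraints be regular and let all KKT points of $f$ be nondegenerate. Suppose that $h$ and $g$ do not depend on $x$, or that $\Phi$ is contractible. Then for any $x_0\in\Phi$,
\begin{equation}\label{Morse}
\sum_{z\ {\rm KKT}}t^{\,\ind(z)}=b_\Phi(t)\,b_{Y(x_0)}(t^{-1})+(1+t)\Theta(t),
\end{equation}
where $\Theta$ is a Laurent polynomial with nonnegative integer coefficients.
\end{theorem}
{\bf Proof}. The KKT points are isolated, hence finitely many. By Lemma \ref{L2}, for large $\rho$ each critical point of $F_\rho$ in $N$, with its multiplier (\ref{mult}), is close to a KKT pair. Put $\epsilon=\rho^{-1/2}$. Near a KKT pair $(z^*,w^*)$, these critical points correspond to the solutions of
$$
\nabla_zL=0,\quad H=\epsilon^2u/C_1,\quad G_\beta=\epsilon\sqrt{v_\beta/C_1},\quad h=-\epsilon^2\mu,\quad g_\alpha=\epsilon\sqrt{\lambda_\alpha},
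$$
where roots are taken componentwise and the other multipliers are zero. At $\epsilon=0$ the Jacobian of this system is $K_{\beta,\alpha}$, up to signs of columns. By the implicit function theorem there is exactly one such solution.

By (\ref{hess}), the Hessian of $F_\rho$ at this solution is the Schur complement of a diagonal block in a matrix that tends to $K_{\beta,\alpha}$, as in (\ref{border}). The block has $n_1+|\beta|$ negative and $m_1+|\alpha|$ positive entries. So for large $\rho$ the Hessian is nonsingular, with $m+\ind(z^*)$ negative eigenvalues. Apply (\ref{CZ}) to a smooth function ${\cal C}^2$-close to $F_\rho$ and the index pair $(N,N^-)$, and divide by $t^m$. It remains to prove that
\begin{equation}\label{Poin}
\sum_k\dim\check H^k(N,N^-)\,t^k=t^m\,b_\Phi(t)\,b_{Y(x_0)}(t^{-1}).
\end{equation}

Let $D=N_{x_0}$. In both cases $(N,N^-)$ is homeomorphic to $X\times(D,\partial D)$. In the first case we choose $U$ to be a product. In the second, $\nabla_yR\ne0$ on $N^-$, so $(N,N^-)\to X$ is a locally trivial bundle by Ehresmann's theorem for manifolds with boundary. It is trivial because $X$ is contractible. Lefschetz duality gives $\dim\check H^k(D,\partial D)=\dim\check H^{m-k}(D)$. Now (\ref{Poin}) follows from the K\"unneth formula and Lemma \ref{L1}(a). \hfill$\Box$

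\medskip
Setting $t=1$ in (\ref{Morse}) gives at least $b_\Phi(1)\,b_{Y(x_0)}(1)$ KKT points. For two annuli there are at least four, and at least two of them are balanced, although both Euler characteristics vanish. For convex sets, $k$ points satisfying the Jacobian uniqueness condition force at least $k-1$ further KKT points of index $1$ or $-1$.

\section{Some Concluding Remarks}

Regular constraints guarantee a solution of the KKT system of Problem (\ref{P}), as they do in nonlinear programming. When $Y$ has a continuous selection, the inertia part of the Jacobian uniqueness condition can also be met in the closed form (B1)--(B2). Balanced points are then stable, in value and as a set, without any assumption on the inner Hessian. They need not be local minimax points, and Theorems \ref{T3} and \ref{T4} show that this is unavoidable.

Several questions remain. The sharpness theorems assume convex feasible sets. On other sets, (\ref{Morse}) can force KKT points of further indices, and we have not classified the conditions that can always be satisfied there. Example \ref{E2} shows that balanced points need some hypothesis on $Y$, but we do not know the weakest one. Finally, Theorem \ref{T2} perturbs only the objective, and it would be useful to have a version for perturbations of all the data, as in \cite{DZ23}.

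\begin{thebibliography}{99}
\bibitem{Ar} A. V. Arutyunov, {\sl Optimality Conditions: Abnormal and Degenerate Problems}, Kluwer, 2000.
\bibitem{BK} H. Ben-El-Mechaiekh and W. Kryszewski, Equilibria of set-valued maps on nonconvex domains, Trans. Amer. Math. Soc., 349 (1997), 4159--4179.
\bibitem{CC} Y. Chabrillac and J.-P. Crouzeix, Definiteness and semidefiniteness of quadratic forms revisited, Linear Algebra Appl., 63 (1984), 283--292.
\bibitem{CYH} R. Chinchilla, G. Yang and J. P. Hespanha, Newton and interior-point methods for (constrained) nonconvex-nonconcave minmax optimization with stability and instability guarantees, arXiv:2205.08038.
\bibitem{CSZ} S. Cipolla, O. Stein and A. Zemkoho, A single loop method for quadratic minmax optimization, arXiv:2608.17830.
\bibitem{CZ} C. Conley and E. Zehnder, Morse-type index theory for flows and periodic solutions for Hamiltonian equations, Comm. Pure Appl. Math., 37 (1984), 207--253.
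\bibitem{DZ20} Y.-H. Dai and L. Zhang, Optimality conditions for constrained minimax optimization, CSIAM Trans. Appl. Math., 1 (2020), 296--315.
\bibitem{DZ23} Y.-H. Dai and L. Zhang, Stability for constrained minimax optimization, CSIAM Trans. Appl. Math., 4 (2023), 542--565.
\bibitem{GYZ} L. Guo, J. J. Ye and J. Zhang, Sensitivity analysis of the maximal value function with applications in nonconvex minimax programs, arXiv:2303.01474.
\bibitem{JC} J. Jiang and X. Chen, Optimality conditions for nonsmooth nonconvex-nonconcave min-max problems and generative adversarial networks, arXiv:2203.10914.
\bibitem{JNJ} C. Jin, P. Netrapalli and M. I. Jordan, What is local optimality in nonconvex-nonconcave minimax optimization?, ICML 2020, arXiv:1902.00618.
\bibitem{JJT} H. Th. Jongen, P. Jonker and F. Twilt, {\sl Nonlinear Optimization in Finite Dimensions}, Kluwer, 2000.
\bibitem{KS} M. Kashiwara and P. Schapira, {\sl Sheaves on Manifolds}, Springer, 1990.
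\bibitem{Ki} S. Kinoshita, On essential components of the set of fixed points, Osaka Math. J., 4 (1952), 19--22.
\bibitem{LS} A. C. Lazer and S. Solimini, Nontrivial solutions of operator equations and Morse indices of critical points of min-max type, Nonlinear Anal., 12 (1988), 761--775.
\bibitem{MY} X. Ma and J. J. Ye, Calm local optimality for couple-constrained minimax problems, arXiv:2510.03861.
\bibitem{McS} E. J. McShane, The Lagrange multiplier rule, Amer. Math. Monthly, 80 (1973), 922--925.
\bibitem{V88} C. Viterbo, Indice de Morse des points critiques obtenus par minimax, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, 5 (1988), 221--225.
\bibitem{V92} C. Viterbo, Symplectic topology as the geometry of generating functions, Math. Ann., 292 (1992), 685--710.
\bibitem{Wa} T. Wa\.zewski, Sur un principe topologique de l'examen de l'allure asymptotique des int\'egrales des \'equations diff\'erentielles ordinaires, Ann. Soc. Polon. Math., 20 (1947), 279--313.
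\bibitem{ZPY} G. Zhang, P. Poupart and Y. Yu, Optimality and stability in non-convex smooth games, J. Mach. Learn. Res., 23 (2022), arXiv:2002.11875.
\end{thebibliography}

\end{document}
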